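# Bounded Losses from Linear Pricing without Convexity: A Short Proof under a Corrected Price Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The Milgrom–Watt mechanism for non-convex markets pays for unsold output by marking up buyers' prices. We give a short proof that its deadweight loss stays bounded as the market grows, provided that type distributions converge, valuations and non-convexities are bounded, gains from trade grow linearly, and a price condition holds. One revealed-preference inequality, used twice, bounds both the markup and the loss. Our price condition replaces the one printed in Milgrom and Watt's 2021 draft, under which we show that the loss can be unbounded with two goods. Given the other assumptions, the replacement is automatic with one good, and for any number of goods it follows from the alternative assumption offered in that draft.

**Keywords:** Approximate efficiency, Budget balance, Markups, Non-convexity, Revealed preference

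**JEL Codes:** D47, D50, D61.

## 1 Introduction

A market with fixed costs or indivisible goods may have no clearing prices. An operator who wants to give every participant a most-preferred bundle must then buy some output that nobody consumes, and must find a way to pay for it. Milgrom and Watt (2021), henceforth MW, propose paying sellers a price vector $p$ and charging buyers $(1+\alpha)p$. Their *$\alpha^*$-price mechanism* uses the least markup $\alpha$ that avoids a deficit. Their main result, Theorem 2, asserts that its deadweight loss is $O(1)$ as the number of buyers $|N|$ grows, so that the share of surplus lost is $O(1/|N|)$.

MW's proof has three components. An asymptotic analysis of a convexified saddle-point problem bounds the markup. Their Bound-Form First Welfare Theorem reduces the welfare loss to a deficit plus the losses from rationing. Finally, an envelope theorem, integrated along a path of prices, bounds the rationing that buyers would suffer if they faced the sellers' prices.

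The goal of this paper is a simpler proof. We evaluate each agent at the prices that agent actually faces, where nobody is rationed. Adding the agents' optimality conditions gives

$$\text{deadweight loss at markup }\alpha\ \le\ K+\alpha B|N|$$

for constants $K$ and $B$. A markup of order $1/|N|$ therefore preserves almost all of the surplus. That much surplus requires trade of order $|N|$, and on so much trade a markup of order $1/|N|$ can cover the deficit. The same inequality, applied to the least such markup, finishes the proof. We need no rationing losses, envelope theorem or estimates of saddle values.

One hypothesis has to change, because **the theorem is false under MW's Assumption 4 as printed**. That assumption is meant to keep the norm of the price vector away from zero and infinity, but it allows almost all trade to be in a free good. We assume instead that prices are bounded above and are not nearly orthogonal to output (Assumption 4′).

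Section 2 sets out the model. In Section 3, Theorem 1 establishes MW's full conclusion, for their mechanism, under their Assumptions 1–3 and our Assumption 4′. In Section 4, Proposition 1 shows that, given the other assumptions, Assumption 4′ holds when there is one good, under MW's own alternative to Assumption 4, and whenever the cost estimate asserted in MW's proof is true. Theorem 1 thus covers every sequence of economies for which their argument is valid. Proposition 2 is the counterexample to the printed statement.

### 1.1 An example

Suppose that there are two goods. The first is indivisible, costless and plentiful. It generates gains from trade proportional to $|N|$, but its price is zero, so a markup on it raises nothing. The second costs just over $1$ per unit, and buyer $n$ values up to one unit of it at $1+1/n$ per unit.

At markup $\alpha$, only buyers with $n<1/\alpha$ take the second good. The markup then raises at most about $1$, whatever the value of $\alpha$ and however large the market. If the operator must pay for several unsold units, no small markup balances the budget. After we add one buyer with a high value, a large markup does balance it, but excludes everyone else from the second good. The surplus lost is about $\sum_{n<|N|}1/n\approx\ln|N|$. Throughout, the price vector is close to $(0,1)$, so its norm gives no warning. Appendix B.2 makes this example exact.

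### 1.2 Related literature

The mechanism and the bounded-loss conclusion are due to MW, whose construction builds on the approximate equilibria of Starr (1969) and Heller (1972). We also owe to their Lemma 1 the plan of bounding the markup by showing that spending grows linearly. Adding optimality conditions is the classical proof of the First Welfare Theorem (Arrow, 1951; Debreu, 1951), and is also how MW prove their bound form of it.

MW evaluate the efficient allocation at rescaled valuations in order to estimate a saddle value. Our observation is that this comparison, made directly with the implemented allocation, already bounds the welfare loss. The second half of their proof, including its appeal to Milgrom and Segal (2002), can then be dropped.

The journal version is Milgrom and Watt (2026). Its abstract also derives approximate efficiency from the Bound-Form First Welfare Theorem at producer prices. We have not examined its full text, so our detailed comparisons and our counterexample concern the 2021 draft only. We know of no proof by other authors.

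Ahunbay, Bichler, Dobos, and Knörr (2023) adapt the mechanism to electricity markets and test it numerically. Tatur (2005) studies the trade-off between deficit and efficiency under a transaction fee in double auctions. Our example uses the equal-revenue demand curve familiar from auction theory.

### 1.3 Notation

Vectors in $\mathbb R^L$ are compared coordinate by coordinate, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$. For $z\ge0$ we have $\|z\|\le\mathbf 1\cdot z\le\sqrt L\,\|z\|$. We write $\operatorname{co}$ for the convex hull, and $\operatorname{cav}$ and $\operatorname{vex}$ for the concave and convex envelopes. The radius of the smallest ball containing $T$ is $\operatorname{rad}(T)$. Following MW, $d_H(S,S')=\sup_{z\in S'}\operatorname{dist}(z,S)$.

## 2 Model and preliminaries

### 2.1 Model

An **economy** $\mathscr E$ has $L$ goods, a finite set $N$ of buyers and a finite set $F$ of sellers. Buyers choose from $X$ and sellers from $Y$, both compact subsets of $\mathbb R^L_+$ containing $0$. Buyer $n$ has a continuous **valuation** $u_n:X\to[0,B]$, and seller $f$ has a **cost function** $c_f:Y\to\mathbb R_+$. These functions are nondecreasing and vanish at $0$. Payoffs are quasilinear, so demand and supply are

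$$D_n(p)=\arg\max_{x\in X}\,[u_n(x)-p\cdot x],\qquad S_f(p)=\arg\max_{y\in Y}\,[p\cdot y-c_f(y)].$$

So that the mechanism is well defined, we take costs to be lower semicontinuous and every good to be producible, meaning that some bundle in $Y$ contains a positive amount of it.

For an **allocation** $\omega=((x_n),(y_f))$, define the totals

$$\bar x=\sum_n x_n,\qquad \bar y=\sum_f y_f,\qquad U=\sum_n u_n(x_n),\qquad C=\sum_f c_f(y_f).$$

Superscripts on $\omega$ carry over to its totals. The allocation is **feasible** if $\bar x\le\bar y$, and its **surplus** is $\mathcal S(\omega)=U-C$. Let $\omega^*$ be a feasible allocation with the largest surplus, $\mathcal S^*$. The **deadweight loss** of $\omega$ is $\mathcal S^*-\mathcal S(\omega)$, and its **relative inefficiency** is that loss divided by $\mathcal S^*$.

### 2.2 Measures of non-convexity

The inner radius and inner distance of a set $S$ are

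$$r(S)=\sup_{z\in\operatorname{co}(S)}\ \inf_{T\subseteq S:\,z\in\operatorname{co}(T)}\operatorname{rad}(T),\qquad \rho(S)=\sup_{z\in\operatorname{co}(S)}\operatorname{dist}(z,S).$$

Let $r_{\mathscr E}$ and $\rho_{\mathscr E}$ be their suprema over all agents' upper contour sets, which have the form $\{(x,\tau):u_n(x)-\tau\ge w\}$ or $\{(y,\tau):\tau-c_f(y)\ge w\}$. The mechanism sets aside a **reserve** of $R_{\mathscr E}=\max\{r_{\mathscr E}\sqrt L,\ \rho_{\mathscr E}L\}$ units of each good.

## 3 Approximate efficiency: the $\alpha^*$-price mechanism

### 3.1 The mechanism

For each markup, the mechanism clears a convexified market in which the operator demands the reserve. It then rounds the allocation so that every agent receives a most-preferred bundle, and the reserve absorbs the rounding error.

**Definition 3.1** (MW, Definition 4.1). For each $\alpha>0$, choose a saddle point $(p^\alpha,\tilde\omega^\alpha)$ of

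$$\min_{p\ge0}\ \max_{x_n\in\operatorname{co}(X),\,y_f\in\operatorname{co}(Y)}\ \sum_n\frac{\operatorname{cav}(u_n)(x_n)}{1+\alpha}-\sum_f\operatorname{vex}(c_f)(y_f)+p\cdot(\bar y-\bar x-R_{\mathscr E}\mathbf 1).$$

Round $\tilde\omega^\alpha$ to an allocation $\omega^\alpha$ with

$$x_n^\alpha\in D_n((1+\alpha)p^\alpha),\qquad y_f^\alpha\in S_f(p^\alpha)\qquad\text{for all }n,f,\tag{1}$$

changing the excess supply of each good by at most $R_{\mathscr E}$. The **$\alpha^*$-price mechanism** implements $\omega^{\alpha^*}$, where $\alpha^*$ is the least markup satisfying weak budget balance:

$$\alpha\,p^\alpha\cdot\bar x^\alpha\ \ge\ p^\alpha\cdot(\bar y^\alpha-\bar x^\alpha).\tag{BB}$$

Appendix A recalls why the saddle point and the rounding exist. Fix any way of choosing them.

Because $p^\alpha$ minimizes over $p\ge0$, excess supply at $\tilde\omega^\alpha$ is at least $R_{\mathscr E}$ for every good, with equality for goods that have a positive price. After rounding,

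$$\bar x^\alpha\le\bar y^\alpha\qquad\text{and}\qquad p^\alpha\cdot(\bar y^\alpha-\bar x^\alpha)\le2R_{\mathscr E}\sqrt L\,\|p^\alpha\|.\tag{2}$$

Properties (1) and (2) are all that the proof of Theorem 1 uses about the construction.

### 3.2 The efficiency theorem

Consider economies $\mathscr E_t$, $t=1,2,\dots$, with common $L$, $X$, $Y$ and $B$. Let $\mu_t$ and $\chi_t$ be the empirical distributions of valuations and costs. MW leave the topology on these functions unspecified, and we use uniform convergence. The first three assumptions are theirs.

**Assumption 1** (Limit economy). *$|N_t|\to\infty$ and $|F_t|/|N_t|\to\phi\in(0,1)$. The distributions $\mu_t$ and $\chi_t$ have weak limits $\mu_\infty$ and $\chi_\infty$.*

**Assumption 2** (Bounded non-convexities). *Some constant $R$ exceeds every $R_{\mathscr E_t}$.*

**Assumption 3** (Linear gains from trade). *$\mathcal S_t^*=\Omega(|N_t|)$.*

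**Assumption 4′** (Prices are bounded and not nearly orthogonal to output). *There are $M,\bar\alpha>0$ such that, for all large $t$ and all $\alpha\in(0,\bar\alpha]$,*

$$\|p^\alpha\|\le M\qquad\text{and}\qquad p^\alpha\cdot\bar y^\alpha\ge\|p^\alpha\|\,\|\bar y^\alpha\|/M.$$

**Theorem 1.** *Under Assumptions 1–3 and 4′, there are constants $A$ and $K$ such that, for all large $t$, the markup $A/|N_t|$ satisfies (BB), and every markup $\alpha\le A/|N_t|$ has deadweight loss at most $K+AB$. In particular, the $\alpha^*$-price mechanism has deadweight loss $O(1)$ and relative inefficiency $O(1/|N_t|)$.*

*Proof.* Write $m=|N_t|$, $k=2R\sqrt L$ and $K=kM$. Take $t$ large and $\alpha\le\bar\alpha$, and drop the superscript $\alpha$ from prices and totals. By (2), $p\cdot(\bar y-\bar x)\le k\|p\|\le K$.

*Step 1: a small markup loses little.* Let $\omega'$ be any feasible allocation. By (1),

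$$\frac U{1+\alpha}-p\cdot\bar x\ \ge\ \frac{U'}{1+\alpha}-p\cdot\bar x'\qquad\text{and}\qquad p\cdot\bar y-C\ \ge\ p\cdot\bar y'-C'.$$

Adding these and using $\bar x'\le\bar y'$ gives

$$\frac U{1+\alpha}-C+K\ \ge\ \frac{U'}{1+\alpha}-C'.\tag{3}$$

The left side is at most $\mathcal S(\omega^\alpha)+K$. For $\omega'=\omega^*$, the right side is at least $\mathcal S^*-\alpha U^*$. Hence

$$\mathcal S^*-\mathcal S(\omega^\alpha)\ \le\ K+\alpha Bm.\tag{4}$$

*Step 2: a large surplus needs a large output.* Choose $\sigma>0$ with $\mathcal S^*\ge3\sigma m$ for large $t$. The function $g_h(u)=\max_{x\in X}[u(x)-h\mathbf 1\cdot x]$ is continuous in $u$ and takes values in $[0,B]$. It tends to $0$ as $h\to\infty$, since $u$ is continuous and $u(0)=0$. By dominated convergence, we can fix $h>0$ with $\int g_h\,d\mu_\infty<\sigma$. Assumption 1 then gives $\sum_n g_h(u_n)\le\sigma m$ for large $t$, so

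$$\mathcal S(\omega^\alpha)\ \le\ U\ \le\ \sigma m+h\mathbf 1\cdot\bar x\ \le\ \sigma m+h\sqrt L\,\|\bar y\|.\tag{5}$$

*Step 3: a small markup balances the budget.* Set $\delta=\sigma/(h\sqrt L)$, $A=2kM/\delta$ and $\alpha=A/m$. For large $t$, (4) gives $\mathcal S(\omega^\alpha)\ge2\sigma m$, and then (5) gives $\|\bar y\|\ge\delta m$. Once $\alpha\le1$,

$$\alpha\,p\cdot\bar x\ \ge\ \alpha\,(p\cdot\bar y-k\|p\|)\ \ge\ \alpha\Big(\frac{\delta m}{M}-k\Big)\|p\|\ =\ (2-\alpha)k\|p\|\ \ge\ p\cdot(\bar y-\bar x).$$

This is (BB), so $\alpha^*\le A/m$. By (4), every markup up to $A/m$ loses at most $K+AB$. Dividing by $\mathcal S^*\ge3\sigma m$ bounds the relative inefficiency. $\square$

*Remark.* MW's definition presupposes that a least budget-balancing markup exists. Nothing here depends on that. By (4), any budget-balancing markup within $1/|N_t|$ of the infimum loses at most $K+(A+1)B$ for large $t$.

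## 4 The price assumption

### 4.1 Sufficient conditions

In place of Assumption 4′, MW impose the following.

**Assumption 4** (MW). *For some $M>0$ and all large $t$, every $p\ge0$ with $\|p\|\notin[1/M,M]$ satisfies $d_H\big(\sum_nD_n(p),\sum_fS_f(p)\big)\ge R$.*

They also offer an **alternative assumption**: $u(x)<M\|x\|$ and $c(y)>\|y\|/M$ for all valuations, costs and nonzero bundles. The next result, proved in Appendix B.1, shows that this is one of several conditions that imply ours.

**Proposition 1.** *Under Assumptions 1 and 2, $\|p^\alpha\|$ is bounded uniformly over all $\alpha>0$ and all large $t$. Assumption 4′ holds if, in addition, any one of the following is true.*

*(a) There is only one good.*

*(b) For some $\gamma>0$, every seller has $c_f(y)\ge\gamma\|y\|$ for all $y\in Y$.*

*(c) For some $\gamma,\bar\alpha>0$, we have $p^\alpha\ge\gamma\mathbf 1$ for all large $t$ and all $\alpha\le\bar\alpha$.*

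*(d) For some fixed markup $a>0$, total cost $C^a$ is $\Omega(|N_t|)$.*

By (a), MW's theorem is true as printed for one good, even without Assumption 4. By (b), it is true for any number of goods under their alternative assumption. Condition (c) imposes their lower price bound on each good separately. Condition (d) is asserted in the proof of their Lemma 1, where it is the source of the lower bound on spending.

### 4.2 Failure of the printed assumption

Condition (d) does not follow from Assumptions 1–4, and no other argument can bound the loss under those assumptions alone. Appendix B.2 proves the following.

**Proposition 2.** *There is a sequence of two-good economies satisfying Assumptions 1–4 in which, for every choice of saddle points and roundings, $\alpha^*$ exists, $\alpha^*\ge3$, and the deadweight loss of the $\alpha^*$-price mechanism is at least $\ln|N_t|-5$.*

## A Saddle points and rounding

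This appendix checks that the objects in Definition 3.1 exist in large economies. The construction is MW's, and it precedes both their efficiency proof and ours.

**Saddle points.** Consider maximizing the rescaled, convexified surplus subject to $\bar y-\bar x\ge R_{\mathscr E}\mathbf 1$. The objective is concave and upper semicontinuous on a compact convex set. Since every good is producible, $\operatorname{co}(Y)$ contains a strictly positive vector, so the constraint can be met strictly when $|F|$ is large. A maximizer and a Lagrange multiplier therefore exist, and together they form a saddle point (Rockafellar, 1970, Section 28).

**Rounding.** We use the following form of the Shapley–Folkman theorem.

**Proposition 3** (Starr, 1969). *If $Z_1,\dots,Z_J\subseteq\mathbb R^L$ are nonempty compact sets with $r(Z_j)\le r$, then each point of $\sum_j\operatorname{co}(Z_j)$ is within distance $r\sqrt L$ of a point of $\sum_jZ_j$.*

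Let $q=(1+\alpha)p^\alpha$. At the saddle point, buyer $n$'s bundle maximizes $\operatorname{cav}(u_n)(x)-q\cdot x$, so it lies in $\operatorname{co}(D_n(q))$.

Take the buyer's upper contour set at the maximal payoff for prices $q$. It lies in the half-space $\tau\le q\cdot x$ and meets the boundary exactly in $\{(x,q\cdot x):x\in D_n(q)\}$. A convex combination of its points can lie on that boundary only if every point with positive weight does. Dropping the coordinate $\tau$ does not increase radii, so $r(D_n(q))\le r_{\mathscr E}$.

The same reasoning applies to sellers. Proposition 3, applied to the sets $S_f(p^\alpha)$ and $-D_n(q)$, now gives the rounding.

## B Proofs for Section 4

### B.1 Proof of Proposition 1

Keep the notation $m=|N_t|$ and $k=2R\sqrt L$. Every agent can choose $0$, so (1) implies $p\cdot\bar x\le U\le Bm$ and $p\cdot\bar y\ge C$.

**Prices are bounded.** Choose $\eta>0$ and bundles $y^{(1)},\dots,y^{(L)}\in Y$ with $y^{(\ell)}_\ell\ge\eta$. The sets $\{c:\max_\ell c(y^{(\ell)})<b\}$ are open and exhaust the cost functions as $b\to\infty$. By Assumption 1, we can fix $b$ so that this set contains the cost functions of at least half of the sellers for all large $t$.

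Each of these sellers can earn at least $\eta\max_\ell p_\ell-b$, and every other seller earns at least $0$. Total profit is at most $p\cdot\bar y$, so (2) gives

$$\frac{|F_t|}2\left(\frac{\eta\|p\|}{\sqrt L}-b\right)\ \le\ p\cdot\bar y\ \le\ Bm+k\|p\|.$$

Since $m\to\infty$ and $|F_t|/m\to\phi>0$, there is a constant $M_0$ with $\|p\|\le M_0$ for all large $t$ and all $\alpha>0$.

**Prices are not nearly orthogonal to output.** In case (a), $p\cdot\bar y=\|p\|\|\bar y\|$. In the other cases, because $\|p\|\le M_0$, it suffices to bound $p\cdot\bar y$ below by a fixed positive multiple of $\|\bar y\|$.

In case (b), $p\cdot\bar y\ge C\ge\gamma\sum_f\|y_f\|\ge\gamma\|\bar y\|$.

In case (c), $p\cdot\bar y\ge\gamma\mathbf 1\cdot\bar y\ge\gamma\|\bar y\|$.

In case (d), note that (3) used only (1), (2) and the upper price bound. It therefore holds at every markup with $K=kM_0$. Apply it at markup $\alpha$ with $\omega'=\omega^a$, and at markup $a$ with $\omega'=\omega^\alpha$. Clearing denominators and adding gives

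$$(a-\alpha)(C^\alpha-C^a)\ \ge\ -(2+a+\alpha)K.$$

Hence $p^\alpha\cdot\bar y^\alpha\ge C^\alpha=\Omega(m)$ uniformly over $\alpha\le a/2$. Finally, $\|\bar y^\alpha\|=O(m)$ because $Y$ is compact. $\square$

### B.2 Proof of Proposition 2

For $t\ge15$, let there be $t$ sellers and $2t$ buyers, the latter indexed by $n=0,\dots,2t-1$. In this proof, the subscripts $1$ and $2$ on bundles and prices denote goods. Set

$$X=\{0,3\}\times[0,1],\qquad u_n(x)=x_1+v_nx_2,\qquad v_0=20,\qquad v_n=1+\frac1n\quad(n\ge1),$$

$$Y=[0,7]^2,\qquad c_f(y)=y_2+\frac{y_2^2}{t}.$$

**The assumptions.** Valuations are bounded by $23$. The ratio of sellers to buyers is $1/2$, and the type distributions converge to point masses at $u(x)=x_1+x_2$ and $c(y)=y_2$. This gives Assumption 1. Good 1 alone yields surplus $6t$, which gives Assumption 3.

Sellers' upper contour sets are convex. Each point in the convex hull of a buyer's upper contour set lies between two points of that set which differ by $(3,0,3)$. Both measures of non-convexity are therefore at most $3/\sqrt2$. Points with $x_1=3/2$ show that $\rho_{\mathscr E_t}\ge3/2$. Writing $R_t=R_{\mathscr E_t}$, we obtain $3\le R_t\le3\sqrt2$, so Assumption 2 holds with $R=5$.

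If $\|p\|<1/30$, demand for good 2 is $2t$ and its supply is $0$. If $\|p\|>30$, some good has a price above $21$, so its demand is $0$ and its supply is $7t$. Thus Assumption 4 holds with $M=30$.

**Prices.** Fix $\alpha>0$ and a saddle point. Recall that its excess supply is at least $R_t$ for each good, with equality when the price is positive.

If $p_1>0$, excess supply of good 1 would be at least $7t-6t>R_t$. Hence $p_1=0$. Some of good 2 must be produced, so $p_2>1$. Marginal cost is always below $2$, so $p_2\ge2$ would give excess supply of at least $7t-2t>R_t$. Hence $1<p_2<2$, and (BB) reduces to

$$\alpha\,\bar x_2\ \ge\ \bar y_2-\bar x_2.\tag{6}$$

Each seller has a unique optimal output of good 2. The $v_n$ are distinct, so at most one buyer is indifferent about that good. Rounding therefore leaves $\bar y_2-\bar x_2\ge R_t-1\ge2$. If no buyer is indifferent, then $\bar y_2-\bar x_2=R_t$.

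**The least markup.** A buyer $n\ge1$ takes some of good 2 only if $1+1/n\ge(1+\alpha)p_2>1+\alpha$, which requires $n<1/\alpha$. So $\alpha\bar x_2\le\alpha+1$, and (6) fails for every $\alpha<1$.

For $1\le\alpha\le5$, the buyers' price of good 2 lies strictly between $2$ and $12$. Buyer $0$ takes one unit, the others take none, and nobody is indifferent. Condition (6) becomes $\alpha\ge R_t$. It follows that $\alpha^*=R_t\ge3$.

**The loss.** The mechanism's surplus is at most $6t+20$. It is also feasible to give every buyer $(3,1)$ and have every seller produce $(6,2)$. The surplus of that allocation is

$$6t+20+\sum_{n=1}^{2t-1}\Big(1+\frac1n\Big)-(2t+4)\ =\ 6t+15+\sum_{n=1}^{2t-1}\frac1n.$$

The last sum is at least $\ln(2t)$, so the deadweight loss is at least $\ln|N_t|-5$. $\square$
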